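# The point-to-point connection problem – subcubic algorithms for two pairs and a classification of demand patterns

Claude

*Autonomous unpublished manuscript*

**Abstract**

The point-to-point connection problem asks for a cheapest set of arcs that joins given source–destination pairs in a directed network. For two pairs, the $O(mn+n^2\log n)$ algorithm of Natu and Fang is cubic on dense networks. We reduce this case to min-plus matrix multiplication, losing only logarithmic factors when the costs are polynomially bounded integers. With the recent subcubic product algorithms, this gives deterministic time $O(n^{2.9964})$ for such costs. A second reduction gives expected time $O(n^{2.9981})$ for arbitrary positive real costs. We then show that, at every exponent $\beta\ge3$, the problem with three pairs has the same complexity as minimum-weight 4-clique. Finally, we classify all fixed demand patterns by explicit criteria. Each pattern is solvable in near-linear time, is subcubically equivalent to all-pairs shortest paths, or is at least as hard as minimum-weight 4-clique.

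*Keywords:* Point-to-point connection; Directed Steiner network; Min-plus product; Fine-grained complexity

## 1. Introduction

Let $G=(V,E)$ be a directed network with $n$ nodes, $m$ arcs and positive arc costs, and let $(s_1,t_1),\dots,(s_p,t_p)$ be pairs of nodes. The point-to-point connection problem, now usually called directed Steiner network, asks for a cheapest subnetwork containing an $s_i$–$t_i$ path for every $i$. An arc used by several paths is paid for once.

Li et al. [8] solved the case $p=2$ in $O(n^5)$ time. Natu and Fang improved this to $O(n^4)$ [9] and then to $O(mn+n^2\log n)$ [10], using the ladder structure of an optimal solution. To our knowledge the last bound has not been improved. They also proposed an $O(n^{11})$ algorithm for $p=3$ and conjectured an extension to all $p$.

Feldman and Ruhl [6] gave a counterexample to the decomposition behind that proposal and obtained time $O(mn^{4p-2}+n^{4p-1}\log n)$ by a different method. For the special case in which $q$ terminals must all reach one another, their bound is $O(mn^{2q-3}+n^{2q-2}\log n)$. Suchý [13] studied problems with several roots. Feldmann and Marx [7] determined which classes of demand patterns are fixed-parameter tractable. These last two works do not determine the exponent for an individual pattern.

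Recently, Alman and Vassilevska Williams [1] found truly subcubic algorithms for the min-plus product and all-pairs shortest paths (APSP). This does not by itself help with two pairs. The algorithm of [10] searches an auxiliary network with $n^2$ nodes, and an optimal ladder may have linearly many rungs, so the direct matrix formulation needs linearly many products. Our main observation is that the nodes of $G$ have an order that optimal ladders respect. This order can be discovered during the search, which allows the work to be batched.

We use two models. In the *integer model*, costs are integers bounded by a polynomial in $n$. In the *real model*, costs are only added, subtracted and compared. The notation $\tilde O$ hides polylogarithmic factors.

Let $\alpha\in[2,3]$ be any exponent such that the min-plus product $\star$ of two $n\times n$ matrices takes $\tilde O(n^\alpha)$ time. One may take $\alpha=2.9963432$, deterministically, in the integer model [12, Theorem 1.3]. One may take $\alpha=2.998$, in expectation, in the real model [1, Theorem 2]. Let $\omega$ be any achievable exponent for ordinary matrix multiplication. The value $2.372$ is well established, and any value above $9/4$ is achievable by the recent preprint [11].

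The *minimum-weight $q$-clique* problem is to minimize $\sum_{i<j}w_{ij}(x_i,x_j)$, given $\binom q2$ matrices $w_{ij}$ of order $n$. For $q=3$ we speak of a triangle. Throughout, to solve a problem means to compute its optimal cost.

In Section 2 we solve the two-pair problem in time $\tilde O(n^\alpha)$ in the integer model and $\tilde O(n^{2+1/(4-\alpha)})$ in the real model. We also obtain randomized time $\tilde O(n^{(3+\omega)/2})$ for unit costs and, in the integer model, a $(1+\varepsilon)$-approximation in time $\tilde O(n^\omega/\varepsilon)$. Section 3 relates three pairs to minimum-weight 4-clique. Section 4 classifies all fixed patterns, and Section 5 contains remarks.

## 2. The connection problem with two pairs

### 2.1. The structure of optimal ladders

Let $d(u,v)$ be the cost of a shortest $u$–$v$ path, and let $D$ be the matrix of these values. Repeated squaring computes $D$ in $\tilde O(n^\alpha)$ time. The first two lemmas restate the ladder property and the auxiliary network of [10].

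**Lemma 1.** *Let $P$ be a path in a digraph in which $v'$ reaches $v$. There is a $v'$–$v$ path $Q$ such that the components of $P\cap Q$ occur in opposite orders on $P$ and $Q$.*

**Proof.** Choose $Q$ with the fewest arcs outside $P$. Suppose that $x$ and $y$ lie in different components and that $x$ precedes $y$ on both paths. Replacing $Q[x,y]$ by $P[x,y]$ gives a walk, and hence a path, with fewer arcs outside $P$. □

We call $P\cup Q$ a *ladder*. The components of $P\cap Q$ are its *rungs*, and the remaining segments of the two paths are its *rails*.

A *state* is a pair of nodes. For states $e=(a,b)$ and $e'=(a',b')$, let $\Lambda(e,e')$ be the optimal cost of joining $a$ to $a'$ and $b'$ to $b$. A *slide* from $e$ to $e'$ costs $d(a,a')+d(b',b)$. A *step* from $e$ to $e'$ costs

$$c(e,e')=d(a,b)+d(b,a')+d(b',a).$$

A *route* is one slide followed by any number of steps.

**Lemma 2.** *$\Lambda(e,e')$ is the least cost of a route from $e$ to $e'$.*

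**Proof.** A route through $(u,v),(a_1,b_1),\dots,(a_k,b_k),(u',v')$ pays for the two walks

$$u\leadsto a_1\leadsto b_1\leadsto\dots\leadsto a_k\leadsto b_k\leadsto u',\qquad v'\leadsto a_k\leadsto b_k\leadsto\dots\leadsto a_1\leadsto b_1\leadsto v,$$

with each segment $a_i\leadsto b_i$ counted once. Conversely, an optimal solution is a ladder by Lemma 1. The ends of its rungs give a route of no greater cost. □

We solve a more general problem, which will be needed later. The *ladder transform* of a table $X:V^2\to[0,\infty]$ is

$$Y(e')=\min_e\{X(e)+\Lambda(e,e')\}.$$

If $X$ is zero at $(s_1,t_2)$ and infinite elsewhere, then $Y(t_1,s_2)$ is the optimum of the two-pair problem.

By Lemma 2, $Y$ is the table of shortest distances under steps, starting from the labels $Y_0=D^T\star X\star D^T$. Relaxing all steps from a table $Z$ of labels amounts to computing

$$D^T\star(Z+D)^T\star D^T. \tag{1}$$

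If we restrict the tails or heads of the steps to a product set, then (1) is restricted to submatrices. Adding two paths to a solution shows that

$$Y(a',b')\le Y(a,b)+d(a,a')+d(b',b). \tag{2}$$

A step $e\to e'$ is *tight* if $Y(e')=Y(e)+c(e,e')<\infty$. A state is *useful* if a tight step leaves it. Put $g(v)=Y(v,v)$. If $g(v)<\infty$, then $(v,v)$ is useful, because its loop costs zero. Every state $e'$ with $Y(e')<Y_0(e')$ has a *predecessor*, that is, a state $e\ne e'$ such that $e\to e'$ is tight.

**Lemma 3 (Ordering Lemma).** *If $e=(a,b)$ is a predecessor of a useful state $e'=(a',b')$, then*

$$\max\{g(a),g(b)\}\le Y(e)+d(a,b)<Y(e')\le\min\{g(a'),g(b')\}.$$

**Proof.** The first inequality is (2), applied to the slides from $e$ to $(a,a)$ and to $(b,b)$.

Let $e'\to e''=(a'',b'')$ be tight. For $x\in\{a',b'\}$, the triangle inequality gives $d(x,a'')+d(b'',x)\le c(e',e'')$. Hence, by (2),

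$$Y(e')+c(e',e'')=Y(e'')\le g(x)+c(e',e'').$$

This proves the last inequality.

Finally, $Y(e')-Y(e)-d(a,b)=d(b,a')+d(b',a)$, which is positive unless $e'=(b,a)$. In that case $a\ne b$ and

$$Y(e'')=Y(e)+d(a,b)+d(b,a)+d(a,a'')+d(b'',b),$$

contradicting (2). □

### 2.2. A Dijkstra-like algorithm for real costs

The algorithm selects nodes of $G$, rather than states, in order of $g$. Fix a block size $k$. Start with $Z=Y_0$ and $S=\emptyset$, and repeat the following round until $S=V$.

1. Set $U=\emptyset$, and do the following $k$ times, or until no node remains. Choose $u\notin S\cup U$ minimizing $Z(u,u)$ and add it to $U$. Relax the steps from $(U-u)^2$ to the states of $U^2$ that contain $u$. Then relax the steps from those states to all diagonal states $(v,v)$.
2. Relax the steps from $U^2$ to $(U\times V)\cup(V\times U)$.
3. Relax the steps from $(U\times V)\cup(V\times U)$ to $V^2$. Add $U$ to $S$.

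**Theorem 4.** *In either model, the ladder transform can be computed, and the two-pair problem solved, in $\tilde O(n^{2+1/(4-\alpha)})$ time. In particular, real costs can be handled in $O(n^{2.9981})$ expected time.*

**Proof.** We always have $Z\ge Y$. Call a label *exact* if it equals $Y$. We show by induction that, before each selection:

- (a) no unselected node has smaller $g$ than a selected node;
- (b) every useful state with an end in $S$ has been relaxed to all states with its exact label;
- (c) every useful state in $U^2$ has been relaxed to all diagonal states with its exact label.

Let $w$ minimize $g$ among the unselected nodes. If $g(w)<Y_0(w,w)$, then $(w,w)$ has a predecessor. By Lemma 3 both ends of this predecessor have been selected, so (b) or (c) applies to it. Thus $Z(w,w)=g(w)$ in every case. The chosen node therefore satisfies $g(u)\le Z(u,u)\le g(w)$, which preserves (a).

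Now let $e'$ be a useful state containing $u$, with $Y(e')<Y_0(e')$, and let $e$ be a predecessor. By Lemma 3 and (a), both ends of $e$ were selected before $u$. If one of them is in $S$, then $e'$ is already exact. Otherwise $e\in(U-u)^2$. Then $e'$ becomes exact in part 1 if $e'\in U^2$, and by the end of part 2 in any case. This preserves (c), and part 3 restores (b). When $S=V$, property (b) gives $Z=Y$.

Each selection takes $O(kn)$ time, since the first relaxation in part 1 consists of matrix–vector products of order $k$. Part 2 takes $O(k^2n)$ time. By (1), part 3 splits into $O((n/k)^2)$ products of order $k$. The total over all rounds is $\tilde O(kn^2+n^3k^{\alpha-3})$. Take $k=\lceil n^{1/(4-\alpha)}\rceil$. The resulting bound also covers the computation of $D$ and $Y_0$. □

### 2.3. A scaling algorithm for integer costs

We now remove the loss in the exponent. Relaxations are postponed according to their length, an idea related to Thorup's shortest path algorithm [14]. The point is that each batch of postponed relaxations involves only a localized set of nodes.

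Assume the integer model, with the finite entries of $X$ also polynomially bounded integers. A state with $d(a,b)=\infty$ can only end a route. We set these states aside and recover their labels by one final use of (1). For the other states, put

$$h^*(e)=2Y(e)+d(a,b),\qquad \ell(e,e')=d(a,b)+d(a',b')+2d(b,a')+2d(b',a).$$

Then $h^*$ is the table of shortest distances for the lengths $\ell$, starting from the labels $h_0=2Y_0+D$. Note that $\ell$ is *symmetric*, and that it vanishes only on loops at diagonal states.

A step has *scale* $\Delta$, a power of two, if $\Delta\le\ell<2\Delta$. There are $O(\log n)$ scales. Let $r(u,v)=d(u,v)+d(v,u)$, and suppose that we know values $\tilde r$ with $r\le\tilde r\le2r$. Fix $\varepsilon\in[0,1]$; the exact algorithm has $\varepsilon=0$.

Start with $h=h_0$ and run a clock $t=0,1,2,\dots$. At time $t$, first execute the following *batch* for each scale $\Delta$ dividing $t$. Then *settle* every state with $h(e)=t$.

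1. Let $\mathcal B$ consist of the states $(a,b)$ that were settled during $[t-\Delta,t)$ and satisfy $\tilde r(a,b)<4\Delta$.
2. Let $A$ consist of the nodes $x$ with $\tilde r(a,x)<4\Delta$ for some $(a,b)\in\mathcal B$. Thus $\mathcal B\subseteq A^2$.
3. For each state $e'\in A^2$, compute $y(e')\in\mathbb Z\cup\{\infty\}$ such that
   - (i) $y(e')\ge\min_{e\in\mathcal B}\{h(e)+\ell(e,e')\}$;
   - (ii) $y(e')\le h(e)+(1+\varepsilon)\ell(e,e')$ whenever $e\in\mathcal B$ and $e\to e'$ has scale $\Delta$.
4. For each unsettled $e'\in A^2$, replace $h(e')$ by $\min\{h(e'),\max\{t,y(e')\}\}$.

A priority queue lets us skip the times at which nothing happens.

**Lemma 5.** *The final labels satisfy $h^*\le h\le(1+\varepsilon)h^*$. Moreover, each node belongs to $A$ in at most 65 batches of each scale.*

**Proof.** Condition (i) gives $h\ge h^*$. Consider a step $e\to e'$ of scale $\Delta$ with $h(e)<\infty$. Let $t$ be the first multiple of $\Delta$ above $h(e)$, so that $t\le h(e)+\ell(e,e')$.

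The closed walk $a\leadsto b\leadsto a'\leadsto b'\leadsto a$ along shortest paths has length at most $\ell(e,e')<2\Delta$. Hence, in the batch of scale $\Delta$ at time $t$, we have $e\in\mathcal B$, and *every node of this walk lies in $A$*. Either $e'$ was settled before time $t$, or part 4 applies to it. In both cases

$$h(e')\le h(e)+(1+\varepsilon)\ell(e,e'). \tag{3}$$

Together with $h\le h_0$, this proves the first claim.

Now let $x\in A$, as witnessed by $e=(a,b)\in\mathcal B$. Then

$$\ell(e,(x,x))=d(a,b)+2d(b,x)+2d(x,a)\le2r(a,b)+2r(a,x)<16\Delta.$$

Since $\ell$ is symmetric, (3) applies in both directions and gives $|h(x,x)-h(e)|<32\Delta$. Therefore $h(x,x)-32\Delta<t<h(x,x)+33\Delta$. This interval contains at most 65 multiples of $\Delta$. □

**Theorem 6.** *In the integer model:*

- (a) *the ladder transform can be computed, and the two-pair problem solved, in $\tilde O(n^\alpha)$ time, and hence deterministically in $O(n^{2.9964})$ time;*
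- (b) *for $0<\varepsilon\le1$, the optimal cost for two pairs can be approximated within a factor $1+\varepsilon$ in $\tilde O(n^\omega/\varepsilon)$ time;*
- (c) *if all costs are 1, the two-pair problem can be solved with high probability in $\tilde O(n^{(3+\omega)/2})$ time.*

**Proof.** By Lemma 5, the sizes $|A|$ sum to $O(n\log n)$. The first coordinates of the states in $\mathcal B$ belong to $A$, so $A$ can be found in $O(n|A|)$ time. All work outside part 3 of the batches is therefore $\tilde O(n^2)$. If part 3 takes $\tilde O(|A|^\gamma)$ time with $\gamma\ge2$, the total is $\tilde O(n^\gamma)$.

Define an $A\times A$ matrix $M$ by $M[b,a]=h(a,b)-(t-\Delta)+d(a,b)$ for $(a,b)\in\mathcal B$, and by $\infty$ elsewhere. The minimum in (i) equals

$$t-\Delta+d(a',b')+(2D^T\star M\star2D^T)[a',b'], \tag{4}$$

where $D$ is restricted to $A$.

(a) Evaluate (4) exactly. If $|A|\ge\sqrt n$, the entries are polynomial in $|A|$, and this takes $\tilde O(|A|^\alpha)$ time. Smaller batches are evaluated naively in $O(|A|^3)=O(n|A|)$ time.

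(b) Zwick [16] approximates from above, within a factor $1+\varepsilon$, both directed APSP and the min-plus product of nonnegative integer matrices of order $N$ in $\tilde O(N^\omega/\varepsilon)$ time. Use these algorithms with accuracy a small constant times $\varepsilon$. This supplies $\tilde r$. It also approximates the part of (4) after $t-\Delta$ within a factor $1+\varepsilon/2$. Round the result down to an integer.

For a step of scale $\Delta$ we have $h(e)-(t-\Delta)+\ell(e,e')\le2\ell(e,e')$, so (ii) holds. The proof of Lemma 5 is unaffected if the initial labels are overestimated by a factor of at most $1+\varepsilon$. The required entry $Y(t_1,s_2)$ is the minimum of $d(s_1,t_1)+d(s_2,t_2)$ and

$$\min_{a,b}\left\{\tfrac12\bigl(h^*(a,b)+d(a,b)\bigr)+d(b,t_1)+d(s_2,a)\right\}. \tag{5}$$

All terms are nonnegative, so we approximate it in $O(n^2)$ further time.

(c) Compute $D$ in $\tilde O(n^{(3+\omega)/2})$ time [2]. In a batch, put $N=|A|$. For each power of two $q\le N$, choose a random set $K_q\subseteq A$ of $O((N/q)\log n)$ nodes, as in the bridging sets of [16]. Let $D_q[u,v]$ be the minimum of $d(u,x)+d(x,v)$ over those $x\in K_q$ for which both terms are below $2q$.

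Then $\min_qD_q\ge D$. With high probability, equality holds for all pairs that have a shortest path inside $A$. By the proof of Lemma 5, this includes the rails of every step covered by (ii). We may therefore use $\min_qD_q$ for the two factors $D$ in (4).

Each $D_q$ is the product of an $A\times K_q$ matrix and a $K_q\times A$ matrix with entries in $\{0,\dots,2q-1,\infty\}$. Replace each index $x\in K_q$ by $2q$ indices, one for each finite value. Multiplication by either factor then becomes a product of order $O(N\log n)$ in which one matrix has entries in $\{0,\infty\}$.

Such a product takes $\tilde O(N^{(3+\omega)/2})$ time by a standard bucketing method (see [3]). Sort each row of the other matrix and cut it into $N^{(3-\omega)/2}$ buckets. One Boolean product per bucket finds, for each output entry, the first bucket containing an allowed index. Scan that bucket. Finally, evaluate (5). □

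## 3. The connection problem with three pairs

From now on we allow general demands. A *pattern* $H$ is a fixed digraph without loops, parallel arcs or isolated nodes. Its nodes are *terminals* and its arcs are *demands*. A terminal is a *source* if a demand leaves it and a *destination* if a demand enters it. It may be both.

An instance of *$H$-connection* places the terminals at nodes of $G$ and asks for a cheapest subnetwork with a path for each demand. Constants may depend on $H$. The three-pair problem is the case in which $H$ consists of three disjoint arcs.

### 3.1. The structure of minimal solutions

A *scheme* is a directed multigraph $F$ that contains the terminals and a path for each demand. A *placement* is a map $\varphi:V(F)\to V$ that agrees with the instance on the terminals. Its cost is $\sum_{uv\in E(F)}d(\varphi u,\varphi v)$, and it yields a solution of no greater cost. A scheme is *normal* if it has maximum degree three, has no isolated node, and ceases to be a scheme when any arc is deleted.

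Every feasible instance has a normal scheme with a placement of optimal cost. To see this, take an optimal solution and join each terminal, as a new node, to its position by two opposite arcs. Replace each old node by a directed path, attaching the entering arcs to its first nodes and the leaving arcs to its last nodes, one arc per node. Place all new nodes where they came from. Then delete superfluous arcs and nodes.

A *closed ladder* with ends $x\ne y$ is a ladder formed by an $x$–$y$ path $P$ and a $y$–$x$ path $Q$. Its rungs are $R_0=x,R_1,\dots,R_{k+1}=y$, where $R_i$ runs from $a_i$ to $b_i$. In a normal scheme, $a_i\ne b_i$ for $1\le i\le k$. Two consecutive rungs and the two rails between them form a directed cycle, called a *cell*.

A *double ladder* is a union $L\cup L'$ with the following properties:

- $L$ is a closed ladder.
- When $L$ is contracted, $L'$ becomes a closed ladder with the contracted node as one end. Thus $L'$ leaves $L$ at one node $u$ and returns at one node $v$.
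- For some rung $R_i$ of $L$, each of $u,v$ lies on $R_i$ or inside a rail incident with $R_i$.

An *entry* of a strong component is a node of it that is a source or is the head of an arc from outside.

**Lemma 7.** *Let $C$ be a strong component of a normal scheme. If $C$ has one entry, it is a single node. If it has two, it is a closed ladder. If it has three, it is a closed ladder or a double ladder. All ladder ends, other than the contracted node, are entries.*

**Proof.** We first show that no proper strongly connected subgraph $C'$ of $C$ contains all the entries. Extend $C'$ by a branching that grows out of $C'$ and reaches the other nodes of $C$. Every demand path can be rerouted inside this extension, so by minimality the extension is all of $C$. No node outside $C'$ can return to $C'$ in it. Hence $C'=C$.

This settles the case of one entry and, by Lemma 1, the case of two.

Let the entries be $x,y,z$, and take a closed ladder $L=P\cup Q$ in $C$ with ends $x,y$. If $z\in L$, then $C=L$. Otherwise, contract $L$ and take a closed ladder $L'$ between the contracted node and $z$. The union $L\cup L'$ is strongly connected, so it equals $C$.

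It remains to locate $u$ and $v$. Let $u$ lie on $R_i$ or inside a rail leaving $R_i$. Let $v$ lie on $R_j$ or inside a rail entering $R_j$. If $i=j$, we are done. By symmetry, assume that $i<j$.

Follow $P$ from $x$ to $R_i$, continue to $u$, go through $L'$ to $z$ and on to $v$, continue to $R_j$, and follow $P$ to $y$. Together with $Q$, this is a closed walk through all three entries, so it must cover $C$. But it covers the first arc of the rail from $b_i$ to $a_{i+1}$ only if $u$ lies inside that rail. It covers the last arc only if $v$ does. Thus both lie inside a rail incident with $R_i$. □

Let $\hat F$ be the acyclic multigraph obtained by contracting the strong components of $F$. Call a normal scheme *arboreal* if the underlying multigraph of $\hat F$ is a forest and every strong component is a node, a closed ladder or a double ladder, with at most one double ladder. As in Lemma 7, the ladder ends are to be entries.

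**Lemma 8.** *Every normal scheme for three pairs is arboreal.*

**Proof.** By Lemma 1 and acyclicity, the first two demands have paths $P_1,P_2$ in $\hat F$ whose intersection is a path or is empty. Their union $T$ is a forest. Choose a path $P_3$ for the third demand with the fewest arcs outside $T$. By minimality, $\hat F=T\cup P_3$.

Suppose that $\hat F$ is not a forest. Then there is a tree of $T$ such that $P_3[x,y]\not\subseteq T$, where $x$ and $y$ are the first and last nodes of $P_3$ in that tree. By the choice of $P_3$, there is no $x$–$y$ path in $T$. By acyclicity, there is no $y$–$x$ path.

Hence $P_1$ and $P_2$ share a segment, and $x,y$ lie on different paths, both before this segment or both after it. By symmetry, let $x\in P_1$ and $y\in P_2$ lie before it. The arc by which $P_1$ enters the segment is used by neither $P_2$ nor $P_3$. We can avoid it by rerouting $P_1$ along $P_3[x,y]$ and $P_2$. This contradicts minimality.

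Now fix the three demand paths in $F$. Each entry of a component is the first node of one of these paths in that component, so there are at most three entries. In the forest $\hat F$, the first two paths meet in a subpath, and they enter every component of this subpath except the first by the same arc. So at most one component has three entries. Apply Lemma 7. □

### 3.2. A dynamic programming algorithm

Minors and degrees below refer to underlying simple graphs. To *eliminate* a node of degree at most two is to delete it and make its neighbours adjacent. This is a minor operation. It preserves every minor of minimum degree at least three, since the node cannot form a branch set by itself.

Call a graph *thin* if it has no minor of minimum degree at least three, except possibly $K_4$. A graph that can be reduced to at most four nodes by eliminations is thin.

We use one classical fact. A graph with at least three nodes and no $K_4$ minor is a spanning subgraph of a 2-tree [4, Section 7.3]. Consequently:

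$(*)$ for each edge $ab$ of such a graph, some node other than $a,b$ has degree at most two.

A *link* in a scheme is a directed cycle $a\to b\to a'\to b'\to a$ such that deleting its two *rails* $ba'$ and $b'a$ separates $\{a,b\}$ from $\{a',b'\}$ in the underlying graph. A *linked scheme* is a scheme with a specified set of node-disjoint links. In a placement, the two rails of each link are charged jointly, at cost

$$\Lambda\bigl((\varphi b,\varphi a),(\varphi a',\varphi b')\bigr).$$

Every placement still yields a solution of no greater cost.

**Lemma 9.** *An arboreal scheme $F$ is thin, and it has no $K_4$ minor if it has no double ladder. For every placement of $F$, there is a linked scheme with $O(|V(H)|)$ nodes and arcs that is a minor of $F$ and has a placement of no greater cost.*

**Proof.** A closed ladder can be eliminated cell by cell, so it has no $K_4$ minor. By $(*)$, it can be reduced to any prescribed node. Working inward from the leaves of $\hat F$, we can therefore eliminate everything except the double ladder, if there is one.

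In the double ladder, reduce $L'$ to an edge $uv$, starting from its free end. Then reduce $L$ from both ends toward $R_i$. Only $a_i,b_i,u,v$ need remain. This proves the first statement.

Every leaf or isolated node of $\hat F$ contains a terminal. A nontrivial strong component has at least two entries, so it contains a terminal or has degree at least three in $\hat F$. Hence there are $O(|V(H)|)$ components that are nontrivial or have degree at least three, and they are incident with $O(|V(H)|)$ outside arcs.

Mark the terminals, the ends of those arcs, and $u,v$. Call a cell *clean* if it has no marked node; the first cell of $L'$ is not clean. Only $O(|V(H)|)$ cells are not clean, and these include the end cells of each ladder.

Take each maximal run of clean cells, and drop its last cell if its length is even. Suppose the run now extends from $R_i$ to $R_j$. Replace everything strictly between these rungs by arcs $b_ia_j$ and $b_ja_i$, and shorten each of the two rungs to an arc. Since $j-i$ is odd, the rails of the run form disjoint undirected paths from $b_i$ to $a_j$ and from $a_i$ to $b_j$. So the replacement is a minor operation.

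The resulting directed 4-cycle preserves all connections. It is a link, because $\hat F$ is a forest, nothing is attached to the run, and $u,v$ lie on the same side of it. Different runs give disjoint links. The deleted arcs contained paths from $b_i$ to $a_j$ and from $b_j$ to $a_i$, so the joint charge is at most their cost.

Finally, suppress all nonterminals with one entering and one leaving arc. This does not increase the cost, and $O(|V(H)|)$ nodes remain. □

**Lemma 10.** *Given $D$, the least cost of a placement of a fixed thin linked scheme can be computed with $O(1)$ min-plus products, $O(1)$ ladder transforms, $O(n^2)$ further work, and at most one minimum-weight 4-clique computation. The last is not needed if the scheme has no $K_4$ minor.*

**Proof.** Keep a cost vector at each node and a cost matrix on each edge other than the rails of links. The vector of a terminal is finite only at its prescribed position. Apply the following operations as long as possible.

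1. Eliminate a node of degree at most two that lies in no link. This takes at most one min-plus product.
2. If one end $\{a,b\}$ of a link has no neighbours outside the link, add up the tables of $a$, $b$ and $ab$, and apply the ladder transform. Add the result to the table of $a'b'$, and delete $a$, $b$ and the link.

Both operations preserve the optimum, produce minors, and leave the remaining links valid.

Suppose that a link remains at the end. Deleting its rails splits its connected component into two *sides*. Each of these contains an inclusion-minimal side of some link. Let $S$ be such a minimal side, with end $\{a,b\}$. It meets no other link, since a link inside $S$ would have a smaller side.

As operation 2 does not apply, $S\ne\{a,b\}$. As operation 1 does not apply, every other node of $S$ has degree at least three. By $(*)$, $S$ contains a $K_4$ minor. We thus have two disjoint $K_4$ minors, contradicting thinness.

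So no link remains, and every remaining node has degree at least three. The remaining graph is therefore empty or $K_4$. □

### 3.3. Equivalence with minimum-weight 4-clique

The next lemma is the usual blow-up reduction from partitioned subgraph problems; compare [7, 13].

**Lemma 11.** *Let $F$ be a fixed digraph without isolated nodes, with the terminals of $H$ mapped to its nodes, not necessarily injectively. Suppose that $F$ satisfies all demands, that every arc is needed for this, and that $F$ has a $K_q$ minor. Then minimum-weight $q$-clique reduces in $O(n^2)$ time to one instance of $H$-connection with $O(n)$ nodes.*

**Proof.** Make each terminal a new node. Give it an arc to its image if it is a source, and an arc from its image if it is a destination. Every arc is still needed. Shift the clique weights to be nonnegative, and let $B$ exceed the weight of every clique.

Replace each old node $v$ by $n$ arcs $v_i^-v_i^+$ of cost $B$, and keep one copy of each terminal. Replace each arc $uv$ by the arcs $u_i^+v_j^-$, initially of cost $B$. Inside a branch set of the minor, keep only those with $i=j$. For each two branch sets, choose one arc joining them and add the corresponding clique weights to its copies.

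Let $N$ be the number of old nodes plus the number of arcs, so that the new arcs form $N$ groups. A clique of weight $w$ gives a solution of cost $NB+w<(N+1)B$.

Conversely, an optimal solution is a union of demand paths, and it projects onto a subgraph satisfying all demands. It therefore contains at least one arc from each group. By the cost bound it contains exactly one. These arcs form a copy of $F$ whose indices are constant on each branch set. Hence the optimum is $NB$ plus the minimum clique weight. □

Say that $H$ *folds onto $q$ classes* if its terminals can be partitioned into $q$ classes so that each class is left by a demand and entered by a demand.

**Lemma 12.** *If $H$ folds onto $q$ classes, where $q\in\{2,3\}$, then minimum-weight $(q+1)$-clique reduces to $H$-connection as in Lemma 11.*

**Proof.** For $q=2$, map the classes to two nodes of a directed triangle.

For $q=3$, map them to the nodes $x,y,z$ of the digraph formed by

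$$1\to2\to z\to3\to4\to1,\qquad 1\to x\to3,\qquad 2\to y\to4.$$

This digraph is a strongly connected subdivision of $K_4$. The six arcs at $x,y,z$ are needed because each class must be left and entered. Every path from $x$ or $z$ to $y$ uses the other three arcs. □

**Theorem 13.** *In either model and for every $\beta\ge3$, either all or none of the following can be solved in $\tilde O(n^\beta)$ time:*

- (a) *the connection problem with three pairs;*
- (b) *its special case in which three terminals must reach one another;*
- (c) *minimum-weight 4-clique.*

*In particular, all three can be solved in $\tilde O(n^{\alpha+1})$ time, which is $O(n^{3.9964})$ in the integer model.*

**Proof.** Problem (c) reduces to (b) by Lemma 12, and (b) is a special case of (a).

To solve (a), list the finitely many thin linked schemes within the size bound of Lemma 9. Evaluate each by Lemma 10 and take the minimum. Every value obtained is at least the optimum, and by Lemmas 8 and 9 one of them equals it. Apart from $O(1)$ instances of (c), this takes $\tilde O(n^3)$ time by Theorem 4.

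Finally, fixing one node of the clique reduces (c) to $n$ min-plus products. □

## 4. A classification of all fixed patterns

A pattern is a *star* if it has at most one source or at most one destination. A *ladder pattern* is a pattern that is not a star and that, possibly after reversing all its arcs, satisfies one of the following conditions.

- **(L1)** There are exactly two sources, and they are adjacent or one of them has out-degree one.
- **(L2)** There are exactly two sources and exactly two destinations.
- **(L3)** There is a cycle of length two, and contracting it and discarding loops leaves a star.

For example, (L1) covers two pairs, two mutually connected terminals, and any star with one extra demand that destroys the star property. Reversing all arcs of $H$ and $G$ does not change the problem, so we may ignore the reversal in the proofs.

**Lemma 14.** *If $H$ satisfies (L1), (L2) or (L3), then each normal scheme $F$ is either arboreal without a double ladder, or has exactly one undirected cycle.*

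**Proof.** Under (L3), take a closed ladder $L$ in $F$ whose ends are the two terminals of the cycle. After $L$ is contracted, the remaining demands are served by one in-tree or out-tree. By minimality, $F$ consists of $L$ and this tree, so it is arboreal.

Now let $r_1,r_2$ be the only sources. In $\hat F$, let $T_i$ be an out-tree rooted at the component of $r_i$ and spanning everything that $r_i$ reaches. By minimality, $\hat F=T_1\cup T_2$. Each strong component thus has at most two entries, and Lemma 7 applies.

Call a node of $\hat F$ a *junction* if it has two entering arcs $e_1\in T_1$ and $e_2\in T_2$. The source $r_1$ cannot reach the tail of $e_2$, since otherwise $e_1$ would be superfluous. Similarly, $r_2$ cannot reach the tail of $e_1$. This has three consequences.

1. If one source reaches the other, there is no junction.
2. No junction is a proper ancestor of another. Hence distinct junctions have disjoint sets of descendants, since a first common descendant would be a junction. Here a node counts as its own descendant.
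3. The descendants of each junction contain a destination of $r_1$ and a destination of $r_2$, because $e_1$ and $e_2$ are needed.

If there is at most one junction, then $\hat F$ is a forest. Indeed, an undirected cycle would consist of two directed paths from a common node to the junction, and one source would reach both tails. By the three consequences, this settles (L1).

Under (L2), the only remaining case has two junctions, each with exactly one destination among its descendants. Neither source reaches the other, so every other component has one entry and is a single node. The only demand paths through a junction are the two paths to its destination. These can be chosen to form an in-tree, so the junctions are single nodes too.

Thus $F$ is connected, two of its nodes have in-degree zero, two have in-degree two, and the rest have in-degree one. It has as many arcs as nodes, and hence exactly one undirected cycle. □

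**Lemma 15.** *A pattern that is not a star folds onto two classes. A pattern with at least three sources and at least three destinations folds onto three classes unless it satisfies (L3).*

**Proof.** It suffices to fold a subpattern, since the other terminals can be assigned arbitrarily. Regard the demands as edges of a bipartite graph between sources and destinations.

If $H$ is not a star, König's theorem gives demands $s_1t_1$ and $s_2t_2$ with $s_1\ne s_2$ and $t_1\ne t_2$. Use the classes $\{s_1,t_2\}$ and $\{s_2,t_1\}$.

For the second statement, suppose first that there is no matching of size three. Then there is a cover of size two, and it must consist of one source $r$ and one destination $w$. So there are distinct sources $s_1,s_2\ne r$ with demands to $w$, and distinct destinations $t_1,t_2\ne w$ with demands from $r$. Number them so that $s_1\ne t_2$ and $s_2\ne t_1$. Use the classes $\{r,w\}$, $\{s_1,t_1\}$ and $\{s_2,t_2\}$.

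Now suppose there is a matching of size three. Its demands form disjoint directed paths and cycles in $H$. Unless they include a 2-cycle, they can be laid end to end around a directed triangle, which gives the folding.

If they include a 2-cycle on $\{a,b\}$, contract it. As (L3) fails, the result folds onto two classes. Undo the contraction and make $\{a\}$ a third class. The demands $ab$ and $ba$ leave and enter both $\{a\}$ and the class of $b$. □

**Theorem 16 (Classification Theorem).** *Let $H$ be a fixed pattern.*

- (a) *If $H$ is a star, $H$-connection can be solved in $O(m+n\log n)$ time.*
- (b) *If $H$ is a ladder pattern, $H$-connection can be solved in $\tilde O(n^\alpha)$ time in the integer model and in $\tilde O(n^{2+1/(4-\alpha)})$ time in the real model. Conversely, minimum-weight triangle reduces to it. In the integer model, an $O(n^{3-\delta})$ algorithm for it, with $0<\delta\le1$, therefore gives an $\tilde O(n^{3-\delta/3})$ algorithm for APSP.*
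- (c) *For every other $H$, minimum-weight 4-clique reduces to $H$-connection.*

*The reductions from triangle and 4-clique take $O(n^2)$ time and produce one instance with $O(n)$ nodes.*

**Proof.** (a) This is the directed Steiner tree problem with a fixed number of terminals, for which the bound is known [5].

(b) Apply Lemma 14 to a normal scheme of optimal cost. If it is arboreal, apply Lemma 9. If it has one undirected cycle, suppress the nonterminals with one entering and one leaving arc. All leaves are terminals, so $O(|V(H)|)$ nodes remain.

In either case, the optimum is attained by a linked scheme of bounded size with no $K_4$ minor. Evaluate all such schemes by Lemma 10, using Theorem 6(a) or Theorem 4 for the transforms.

The reduction from triangle follows from Lemmas 15 and 12. The consequence for APSP is the reduction of Vassilevska Williams and Williams [15], which turns an $O(n^{3-\delta})$ algorithm for negative triangle into an $\tilde O(n^{3-\delta/3})$ algorithm for the min-plus product.

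(c) If $H$ has at least three sources and at least three destinations, apply Lemmas 15 and 12.

Otherwise, after a possible reversal, $H$ has exactly two sources $r_1,r_2$. As (L1) and (L2) fail, the sources are nonadjacent, and their sets of destinations satisfy $|N_1|,|N_2|\ge2$ and $|N_1\cup N_2|\ge3$.

We can choose distinct $x\in N_1$ and $y\in N_2$ so that neither $N_1$ nor $N_2$ is contained in $\{x,y\}$. If the two sets are disjoint, any choice works. If they are not, reserve a common element and choose distinct $x$ and $y$ from the rest.

Map all other destinations to one node $z$, and consider the digraph with arcs

$$r_1z,\quad r_2z,\quad r_1y,\quad r_2x,\quad xa,\quad ya,\quad ab,\quad bx,\quad by.$$

Both sources reach $x$, $y$ and $z$, so all demands are satisfied. The first two arcs are needed to reach $z$. The other seven lie on the unique paths $r_1\,y\,a\,b\,x$ and $r_2\,x\,a\,b\,y$. The nodes $x,y,a,b$, together with the undirected path $y\,r_1\,z\,r_2\,x$, form a subdivision of $K_4$. Apply Lemma 11. □

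## 5. Remarks

1. An optimal two-pair solution can be recovered from $Y$ and $D$ in $O(n^2\log n)$ time. Sort the states by decreasing $Y(a,b)+d(a,b)$. By Lemma 3, one scan of this list finds the successive predecessors of $(t_1,s_2)$. The corresponding shortest paths have $O(n)$ arcs in total and can be read off from $D$.

2. Our exact two-pair bounds for general costs improve on [10] only for dense networks. They also inherit the large constants of the product algorithms they call. Any further improvement of $\alpha$ carries over directly.

3. In the integer model, the exponent for two pairs lies between those of minimum-weight triangle and the min-plus product. We do not know whether these coincide, nor whether the loss in Theorem 4 can be removed for real costs.

4. We know of no subcubic algorithm for minimum-weight 4-clique. If there is none, then stars and ladder patterns are exactly the fixed patterns solvable in truly subcubic time. Theorem 16(c) is only a reduction in one direction, and the exponent for four or more pairs remains open.
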